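# A SHARP COLLAPSE THRESHOLD FOR α-DIVERGENCE PPO UNDER NOISY ADVANTAGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Advantage-weighted α-divergence penalties, used by SPO and ALDIPPO, are an alternative to the clip of PPO. All members of the family agree to second order, and their known guarantees barely depend on α. We ask where these updates take the policy when the advantages are dominated by noise. For large batches, the iterates converge to a diffusion built from one of Amari's connections. The connection is selected by an effective index $\tilde\alpha=\alpha+2\kappa/\epsilon$, where $\kappa$ measures the asymmetry of the noise. For every log-linear policy class on a finite MDP with a full-support initial distribution, this diffusion is ergodic if $\tilde\alpha\le1$ and drives an action probability to zero in finite time if $\tilde\alpha>1$. For Gaussian policies under pure noise, the entropy is a Brownian motion whose drift depends on the network only through its size. A one-line rule for α holds $\tilde\alpha$ at 1.

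## 1 INTRODUCTION

Proximal Policy Optimization (PPO) (Schulman et al., 2017) limits each update by clipping the importance ratio. Simple Policy Optimization (SPO) (Xie et al., 2025) uses a quadratic penalty weighted by the absolute advantage instead, and ALDIPPO (Anonymous, 2026) extends this penalty to the α-divergences. Because of the weight, rescaling the advantages leaves the update unchanged, so the policy keeps moving on a plateau where the advantages contain only small estimation errors. This raises a question: *where does the policy go when it is repeatedly fitted to noise, and does α matter?*

The existing analysis suggests that α matters little. In Anonymous (2026), it changes the one-step error bound only at order $\epsilon^3$, and the convergence theorem replaces the advantage weight by a constant. A one-step argument there recommends raising α when the advantages are unreliable.

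However, noise moves the policy by about $\epsilon/\sqrt N$ per batch of size $N$, so a visible change takes about $N/\epsilon^2$ updates. Over that many updates, a bias of order $1/N$ matters as much as the noise itself. We compute this bias and determine its long-run effect. Our contributions are as follows:

1. We prove a diffusion limit for the advantage-weighted update at fixed ϵ, for general smooth policy classes. The skew of the penalty and the asymmetry of the noise enter only through $\tilde\alpha=\alpha+2\kappa/\epsilon$ (Proposition 3.1, Theorem 4.1).
2. For log-linear policies, we show that the limit loses an action if and only if $\tilde\alpha>1$. The threshold does not depend on the features, transitions or rewards (Theorem 4.2). Under symmetric noise, SPO and every value in ALDIPPO's range $[1,4]$ except $\alpha=1$ lie on the collapsing side.
3. We find the law of the entropy for Gaussian policies (Theorem 4.3), and give an update rule that cancels the effect of asymmetric noise (Remark 1).

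## 2 BACKGROUND

### 2.1 Reinforcement learning

We work in a discounted Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$, bounded rewards, discount $\gamma$ and initial distribution $\rho$. A policy $\pi_\theta$ with $\theta\in\mathbb R^p$ has return $J(\theta)$, advantage $A^{\pi_\theta}$ and normalized state occupancy $d_\theta$. We write $\mathbb E_\theta$ for the expectation over $s\sim d_\theta$ and $a\sim\pi_\theta(\cdot|s)$. The score is $u=\nabla\log\pi_\theta(a|s)$ and the Fisher matrix is $F=\mathbb E_\theta[uu^\top]$.

### 2.2 Advantage-weighted penalties

The generator of the α-divergence is
$$f_\alpha(w)=\frac{w^\alpha-\alpha w+\alpha-1}{\alpha(\alpha-1)},$$
extended by continuity to $\alpha\in\{0,1\}$. It satisfies $f_\alpha(1)=f'_\alpha(1)=0$, $f''_\alpha(1)=1$ and $f'''_\alpha(1)=\alpha-2$.

Let $w(\delta)=\pi_{\theta+\delta}(a|s)/\pi_\theta(a|s)$. Given $N$ independent pairs $(s_i,a_i)\sim d_\theta\pi_\theta$ with advantage estimates $\hat A_i$, the update moves to $\theta+\hat\delta$, where $\hat\delta$ is a measurable choice of
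$$\hat\delta\in\arg\max_{\delta\in B}\ \sum_{i=1}^N\Big[\hat A_i\,w_i(\delta)-\frac{|\hat A_i|}{\epsilon}f_\alpha\big(w_i(\delta)\big)\Big].\tag{1}$$
This is the ALDIPPO objective, and $\alpha=2$ gives SPO. As in the analysis of Anonymous (2026), $B$ is a fixed closed ball around 0. Unlike that analysis, we keep the weights $|\hat A_i|$. Throughout, $\epsilon>0$ is fixed and α lies in a compact interval $I$.

### 2.3 Connections

Amari's connection of index $\upsilon$ has Christoffel symbols $\mathbb E_\theta[(\partial_i\partial_j\log\pi_\theta+\frac{1-\upsilon}{2}u_iu_j)u_l]$ (Amari, 2016). For a single state, $\upsilon=1,0,-1$ give the exponential, Levi-Civita and mixture connections. Contracting the indices $i,j$ with $F^{-1}$ gives the vector $\Gamma+\frac{1-\upsilon}{2}T$, where
$$\ell=u^\top F^{-1}u,\qquad T=\mathbb E_\theta[\ell\,u],\qquad \Gamma=\mathbb E_\theta\big[\operatorname{tr}(F^{-1}\nabla^2\log\pi_\theta)\,u\big].\tag{2}$$

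## 3 REVISITING PENALIZED UPDATES UNDER NOISE

### 3.1 Noise dynamics

We model the advantage estimates as
$$\hat A_i=e_i+\lambda A^{\pi_\theta}(s_i,a_i).\tag{3}$$
The errors $e_i$ carry no information about the sampled pairs. Formally, the errors of all updates are drawn before training, from any joint law, and we condition on them. They may be biased, correlated or centred by their batch mean, provided that they do not all vanish within a batch. The index α may depend on them.

The scalar λ sets the signal-to-noise ratio, and $\lambda=0$ describes random rewards. We study signals of order $1/N$, the scale at which signal and noise compete.

To see why noise has a direction, take one state, two actions, $\lambda=0$ and $\alpha=2$, and let $x$ be the probability of the first action. The objective is quadratic in the new probability $x'$, with unconstrained maximizer
$$x'-x=\epsilon\,\frac{\sum_i e_iv_i}{\sum_i|e_i|v_i^2},$$
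where $v_i=1/x$ for the first action and $v_i=-1/(1-x)$ for the second. The numerator has mean zero, but it is correlated with the denominator.

Suppose that all $e_i=1$ and $x<1/2$. A batch that oversamples the rare action raises $x$ with a large denominator, while a batch that undersamples it lowers $x$ with a small one. The rare action therefore loses on average. This effect is of first order in ϵ, whereas the skew of $f_\alpha$ acts at second order.

### 3.2 Which α does the policy see?

We summarize a batch by
$$\tau=\epsilon^2\frac{\sum_ie_i^2}{(\sum_i|e_i|)^2},\qquad \kappa=\frac{\sum_ie_i|e_i|}{\sum_ie_i^2},\qquad \beta=\frac{(1-\gamma)\lambda N\sum_i|e_i|}{\epsilon\sum_ie_i^2},\qquad \tilde\alpha=\alpha+\frac{2\kappa}{\epsilon}.\tag{4}$$
Here $\tau\in[\epsilon^2/N,\epsilon^2]$ acts as a time step, $\kappa\in[-1,1]$ is the asymmetry of the errors, and β is the strength of the signal. We call $\tilde\alpha$ the *effective index*.

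**Assumption 1** (Regular policy class). *On an open set $\Theta\subseteq\mathbb R^p$, the ratio $w$ is positive and $C^4$ in $\delta\in B$, and the policy gradient formula $\mathbb E_\theta[A^{\pi_\theta}u]=(1-\gamma)\nabla J$ holds. For each compact $K\subset\Theta$ there are $c,C>0$ such that, for $\theta\in K$:*

*(a) $M=\|w\|_{C^4(B)}+\sup_{\alpha\in I}\big(\|f_\alpha(w)\|_{C^4(B)}+\|\partial_\alpha f_\alpha(w)\|_{C^4(B)}\big)$ satisfies $\mathbb E_\theta M^{p+4}\le C$;*

*(b) $\mathbb E_\theta f_\alpha(w(\delta))\ge c\|\delta\|^2$ for all $\delta\in B$ and $\alpha\in I$;*

*(c) $F$, $T$, $\Gamma$ and $\nabla J$ are Lipschitz on $K$.*

We verify this assumption for both policy classes of Section 4.

**Proposition 3.1** (One update). *Under Assumption 1,*
$$\mathbb E\hat\delta=\tau F^{-1}b+\mathcal O(\tau^{3/2}),\qquad \mathbb E[\hat\delta\hat\delta^\top]=\tau F^{-1}+\mathcal O(\tau^{3/2}),\qquad \mathbb E\|\hat\delta\|^4=\mathcal O(\tau^2),$$
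*where*
$$b=\beta\nabla J-\frac12\Gamma-\frac{\tilde\alpha-1}{2}\,T.\tag{5}$$
*The constants are uniform over $N$, the errors, $\alpha\in I$, bounded β, and θ in a compact subset of Θ. (Proof in Appendix A.)*

The skew of the penalty and the correlation of Section 3.1 push along the same vector $T$, for every policy class. One scalar can therefore cancel the correlation in all $p$ directions at once.

> **Remark 1 — Update rule.** Choose
> $$\alpha=1-\frac{2}{\epsilon}\cdot\frac{\sum_i\hat A_i|\hat A_i|}{\sum_i\hat A_i^2}\ \in I=\Big[1-\frac2\epsilon,\ 1+\frac2\epsilon\Big],\tag{6}$$
> with $0/0=0$. Then Proposition 3.1 holds with $\tilde\alpha=1$ whatever the errors, even though α is computed from the batch being fitted (Appendix A).

The rule $\alpha^{\mathcal B1}$ of Anonymous (2026) is $1-2\sum_i\hat A_i/(\epsilon\sum_i|\hat A_i|)$, clipped to $[1,4]$. It was derived from a Taylor approximation of the penalty. Before clipping, it equals equation 6 whenever all $|\hat A_i|$ are equal, so Proposition 3.1 gives a separate reason for its factor $2/\epsilon$. The clip at 1, however, removes the correction when $\kappa>0$, which is the harmful sign.

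## 4 THEORETICAL GUARANTEES

Section 4.1 passes from one update to many. Sections 4.2 and 4.3 analyze the limit for discrete and continuous actions.

### 4.1 The diffusion limit

For constants $\tilde\alpha$ and β, let $X$ solve $dX=F^{-1}b\,dt+F^{-1/2}dW$ from $\theta_0$. Its lifetime ζ is the limit of its exit times from compact subsets of Θ, and its generator is
$$\mathcal Lg=\tfrac12\operatorname{tr}(F^{-1}\nabla^2g)+b^\top F^{-1}\nabla g.\tag{7}$$
For each $N$, let $\theta_k$ be the iterates of equation 1, and let $\tau_k,\beta_k,\tilde\alpha_k$ be the quantities of equation 4 at update $k$. Set $t_k=\sum_{j<k}\tau_j$ and $X^N_t=\theta_k$ for $t_k\le t<t_{k+1}$.

**Theorem 4.1** (Diffusion limit). *Suppose that Assumption 1 holds and that, for every $t$, as $N\to\infty$,*
$$\max_{k:\,t_k\le t}\big(\tau_k+|\beta_k-\beta|\big)\to0,\qquad \sum_{k:\,t_k\le t}\tau_k|\tilde\alpha_k-\tilde\alpha|\to0.\tag{8}$$
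*Let $O\ni\theta_0$ be a bounded open set with smooth boundary and closure in Θ. Then $X^N$ stopped on leaving $O$ converges in law to $X$ stopped on leaving $O$, jointly with the exit time. (Proof in Appendix B.)*

The theorem covers fixed α, $\lambda=\lambda_0/N$ and i.i.d. errors with a finite eighth moment. In that case $\kappa=\mathbb E[e|e|]/\mathbb E[e^2]$, and one unit of time is asymptotically $N(\mathbb E|e|)^2/(\epsilon^2\mathbb Ee^2)$ updates.

For $\beta=0$, equation 7 is half the trace of the Hessian under Amari's connection of index $\upsilon=3-2\tilde\alpha$. With one state and a tabular softmax policy, the logits have no drift at $\tilde\alpha=1$ and the probabilities have no drift at $\tilde\alpha=2$. At $\tilde\alpha=3/2$, the process is Brownian motion in the Fisher metric.

### 4.2 A sharp threshold for log-linear policies

**Assumptions.** Let $\mathcal S$ and $\mathcal A$ be finite, with $\rho(s)>0$ for all $s$, and let $\pi_\theta(a|s)\propto\exp(\theta^\top\phi(s,a))$. We assume that the differences $\phi(s,a)-\phi(s,a')$ span $\mathbb R^p$ with $p\ge1$, which only removes redundant parameters.

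Assumption 1 then holds with $\Theta=\mathbb R^p$ and any ball $B$. The lifetime ζ is the first time that the running minimum of the action probabilities reaches zero. We call the event $\zeta<\infty$ *collapse*.

**Theorem 4.2** (Collapse threshold). *For all $\tilde\alpha,\beta\in\mathbb R$ there are $c,C>0$, independent of $\theta_0$, such that the following hold.*

*(a) If $\tilde\alpha\le1$, then $\zeta=\infty$ almost surely, and $X$ has a unique stationary law $\varpi$, with*
$$\|\mathrm{Law}(X_t)-\varpi\|_{\mathrm{TV}}\le Ce^{-ct}.$$

*(b) If $\tilde\alpha>1$, then $\Pr(\zeta>t)\le Ce^{-ct}$.*

*(c) Suppose that $d_\theta$ does not depend on θ, as in a contextual bandit. Then the law in (a) has density*
$$\varpi(\theta)\propto e^{2\beta J(\theta)}\,\det F(\theta)^{\,2-\tilde\alpha}.\tag{9}$$
*For $\tilde\alpha=2$ and $\beta=0$, we have $\mathbb E\zeta\le2\log|\mathcal A|/p$.*

*(d) Under equation 8, let $P_N(t,\eta)$ be the probability that some iterate $\theta_k$ with $t_k\le t$ gives some action a probability below η. If $\tilde\alpha\le1$, then $\lim_{\eta\to0}\limsup_NP_N(t,\eta)=0$ for every $t$. If $\tilde\alpha>1$, then $\liminf_NP_N(t,\eta)\ge1-Ce^{-ct}$ for every $\eta>0$.*

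*(Proof in Appendix C.)*

No finite signal strength β moves the threshold. For tabular policies with $\tilde\alpha>1$, the proof also shows that each action, including an optimal one, is the first to be lost with positive probability.

Equation 9 shows that α acts as a prior. For tabular policies, it is a Dirichlet$(2-\tilde\alpha)$ law in each state, tilted by $e^{2\beta J}$. The value $\tilde\alpha=1$ selected by equation 6 gives the flat prior, and it is the largest value that avoids collapse. For $1<\tilde\alpha<2$ the Dirichlet density is still integrable, so normalizability does not locate the threshold.

**Analysis.** Shared parameters couple all the actions, and $F$ can degenerate in several directions at unrelated rates. The occupancy also moves with the policy, so we cannot rely on reversibility. We instead track an occupancy-weighted distance to each facet of the feature polytope. Two applications of Cauchy–Schwarz compare the drift of this distance with its variance at every policy (Lemma C.2). The comparison becomes an equality near the interior of the facet (Lemma C.3), which makes the threshold sharp.

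### 4.3 Entropy of Gaussian policies

Let $\mathcal S$ be finite and $\pi_\theta(\cdot|s)=\mathcal N\big(\mu_\vartheta(s),\operatorname{diag}(e^{2\chi_1},\dots,e^{2\chi_m})\big)$ on $\mathbb R^m$. Here $\mu_\vartheta$ is any smooth network and $\theta=(\vartheta,\chi)\in\mathbb R^p$. Let Θ be a bounded open set with $F\succ0$ on its closure.

**Theorem 4.3** (Entropy drift). *Assumption 1 holds when $B$ is small enough. For $\beta=0$ and $t<\zeta$, the entropy $H_t$ of $\pi_{X_t}$ satisfies*
$$H_t=H_0+\frac{m-(\tilde\alpha-1)(p+m)}{2}\,t+\sqrt{\frac m2}\,W_t,\tag{10}$$
*where $W$ is a standard Brownian motion. (Proof in Appendix D.)*

The drift is negative exactly when $\tilde\alpha>1+m/(p+m)$, a threshold that tends to 1 as the network grows. For SPO under symmetric noise the drift is $-p/2$, so larger networks lose entropy faster. The only effective index at which the drift does not depend on network size is again $\tilde\alpha=1$.

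## 5 WORKED EXAMPLES

**Random binary rewards.** Suppose that $\hat A_i$ is a centred Bernoulli$(q)$ reward that ignores the action. Then $\kappa=1-2q$. At $\epsilon=0.2$, SPO has $\tilde\alpha=12-20q$, so it collapses exactly when $q<0.55$. For $q<1/2$, every $\alpha\in[1,4]$ collapses.

**Adaptive rules.** Table 1 evaluates equation 4 at the population values of two rules of Anonymous (2026). The first is $\alpha^{\mathcal B1}$. The second is $\alpha^{\mathcal B3}=1-2g_1/(\epsilon g_2)$, clipped to $[1,4]$, where $g_1$ and $g_2$ are the skewness and kurtosis.

Table 1: Effective index $\tilde\alpha$ at $\epsilon=0.2$, when the rule and the objective use the same advantages. Bold marks collapse.

| Errors | κ | SPO | $\alpha^{\mathcal B1}$ | $\alpha^{\mathcal B3}$ | Equation 6 |
|---|---|---|---|---|---|
| Symmetric about 0 | 0 | **2** | 1 | 1 | 1 |
| $\mathcal N(0.1,1)$ | 0.158 | **3.58** | **2.58** | **2.58** | 1 |
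| $\mathcal N(-0.1,1)$ | −0.158 | 0.42 | 0.66 | −0.58 | 1 |
| Centred Bernoulli(0.4) | 0.2 | **4** | **3** | **3** | 1 |
| Centred Bernoulli(0.6) | −0.2 | 0 | −1 | **2** | 1 |

Their rule $\alpha^{\mathrm{SNR}}$ raises α when the advantages are noisy. With its default constants, it settles above 2.9 when the batch mean is zero. Under symmetric noise, such values lie well inside the collapsing range.

## 6 RELATED WORK

**Divergence penalties.** Belousov & Peters (2017) observe that, with a constant penalty weight, one large exact step can eliminate an action when $\alpha>1$. Our collapse comes from the accumulation of small noisy steps, and its threshold in α is $1-2\kappa/\epsilon$. Anonymous (2026, Lemma D.3) bounds the bias of the constant-weight batch maximizer by $\mathcal O(1/N)$. Proposition 3.1 identifies the leading term for the advantage-weighted objective at low signal. The expansion technique is classical (Cox & Snell, 1968), and Newey & Smith (2004) show how the choice of divergence enters the bias of moment estimators.

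**Noise and entropy in policy optimization.** Chung et al. (2021) show that the baseline can decide whether natural policy gradient commits to a suboptimal action. The shift $2\kappa/\epsilon$ is a large-batch counterpart of that effect. Park et al. (2025) give one-step entropy expansions for tabular clipped updates under random rewards. Rad et al. (2026) model the sampling noise of group-relative policy optimization by a Wright–Fisher term, and Lattimore (2026) analyzes a diffusion model of policy gradient in bandits. We obtain a necessary and sufficient condition for collapse with shared parameters and policy-dependent state distributions.

**Diffusions on statistical manifolds.** The closest work is Jangjoo et al. (2025), who derive a diffusion for refitting an exponential family to its own samples by maximum likelihood. That diffusion is our case of one state, $\tilde\alpha=2$ and $\beta=0$. The linear decay of entropy used in Theorem 4.2(c) is their observation.

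Smith et al. (2018) neglect the sampling error of the Fisher matrix and add correction terms to stochastic natural gradient to obtain the Jeffreys prior. In our setting, the sampled curvature and the penalty generate a prior themselves. The powers of $\det F$ in equation 9 are the parallel priors of Takeuchi & Amari (2005).

For tabular policies with a fixed state distribution, our limit is a Wright–Fisher diffusion, whose stationary law and boundary behaviour are classical (Feller, 1951; Ethier & Kurtz, 1986, Chapter 10). Epstein & Mazzeo (2013) treat generalizations with smooth coefficients on manifolds with corners. A general feature polytope need not be such a manifold.

## 7 CONCLUSION

Under noise-dominated advantages, the advantage-weighted α-divergence update follows a diffusion governed by $\alpha+2\kappa/\epsilon$. Log-linear policies keep all their actions exactly when this index is at most 1. At the value 1, the entropy drift of a Gaussian policy is also independent of network size. Equation 6 attains this value using one batch statistic.

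**Limitations and future work.** Our results take $N\to\infty$ at a fixed number of parameters, so they do not cover overparameterized networks. They assume exact maximization, errors that are independent of the samples, and no entropy bonus. We do not analyze the iterates after the first action is lost, and we have not tested equation 6 experimentally. State-dependent errors are a natural next case.

## REFERENCES

S. Amari. *Information Geometry and Its Applications*. Springer, 2016.

Anonymous. Revisiting Amari's α-divergence to improve clipped surrogate PPO. Under review for ICLR 2027, 2026.

B. Belousov and J. Peters. f-divergence constrained policy improvement. arXiv:1801.00056, 2017.

W. Chung, V. Thomas, M. C. Machado, and N. Le Roux. Beyond variance reduction: Understanding the true impact of baselines on policy optimization. In *ICML*, 2021.

D. R. Cox and E. J. Snell. A general definition of residuals. *Journal of the Royal Statistical Society B*, 30, 1968.

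C. L. Epstein and R. Mazzeo. *Degenerate Diffusion Operators Arising in Population Biology*. Princeton University Press, 2013.

S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

W. Feller. Two singular diffusion problems. *Annals of Mathematics*, 54, 1951.

F. Jangjoo, M. Marsili, and Y. Roudi. Lost in retraining: Roaming the parameter space of exponential families under closed-loop learning. arXiv:2506.20623, 2025.

T. Lattimore. A diffusion analysis of policy gradient for stochastic bandits. arXiv:2603.10219, 2026.

W. K. Newey and R. J. Smith. Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica*, 72, 2004.

J. R. Park, J. Kim, G. Kim, J. Jo, S. Choi, J. Cho, and E. K. Ryu. Clip-low increases entropy and clip-high decreases entropy in reinforcement learning of large language models. arXiv:2509.26114, 2025.

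R. G. Pinsky. *Positive Harmonic Functions and Diffusion*. Cambridge University Press, 1995.

A. Rad, K. Filom, D. Keivan, P. Mohajerin Esfahani, and E. Kamalinejad. Rate or fate? RLV$^\varepsilon$R: Reinforcement learning with verifiable noisy rewards. arXiv:2601.04411, 2026.

J. Schulman, F. Wolski, P. Dhariwal, A. Radford, and O. Klimov. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.

S. L. Smith, D. Duckworth, S. Rezchikov, Q. V. Le, and J. Sohl-Dickstein. Stochastic natural gradient descent draws posterior samples in function space. arXiv:1806.09597, 2018.

G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 112, 1989.

J. Takeuchi and S. Amari. α-parallel prior and its properties. *IEEE Transactions on Information Theory*, 51, 2005.

M. J. Todd. A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Operations Research*, 38, 1990.

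Z. Xie, Q. Zhang, F. Yang, M. Hutter, and R. Xu. Simple policy optimization. In *ICML*, 2025.

## A THE ONE-STEP EXPANSION

*Proof of Proposition 3.1.* We split the objective into its mean and its fluctuations, expand the maximizer, and take expectations.

**Splitting the objective.** Let $c_i=e_i/\sum_j|e_j|$ and $\xi_i=\lambda A^{\pi_\theta}(s_i,a_i)/\sum_j|e_j|$. By equation 4,
$$\sum_i|c_i|=1,\qquad \epsilon^2\sum_ic_i^2=\tau,\qquad \epsilon^2\sum_ic_i|c_i|=\kappa\tau,\qquad \epsilon\xi_i=\frac{\beta\tau A^{\pi_\theta}(s_i,a_i)}{(1-\gamma)N}.\tag{11}$$
Write $\varphi_i=f_\alpha(w_i)$ and $\bar D=\mathbb E\varphi_i$, both functions of δ. Up to a positive factor and an additive constant, the objective in equation 1 is $-\bar D+R+R'$, where
$$R=\sum_i\big[\epsilon c_i(w_i-1)-|c_i|(\varphi_i-\bar D)\big],\qquad R'=\sum_i\big[\epsilon\xi_i(w_i-1)-(|c_i+\xi_i|-|c_i|)\varphi_i\big].$$
All three functions vanish at $\delta=0$.

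**Bounding the fluctuations.** Let $q=p+4$. Since $\mathbb Ew_i(\delta)=1$, and Assumption 1(a) permits differentiation under the expectation, each derivative of $R$ of order at most four is a sum of independent centred variables. For such variables, the Marcinkiewicz–Zygmund and Minkowski inequalities give
$$\Big\|\sum_iY_i\Big\|_{L^q}\le C_q\Big(\sum_i\|Y_i\|_{L^q}^2\Big)^{1/2}.$$
Each of these derivatives therefore has $L^q$ norm $\mathcal O(\sqrt\tau)$, uniformly in δ.

Since $q>p$, the Sobolev embedding gives $\|R\|_{C^3(B)}\le C\|R\|_{W^{4,q}(B)}$. Set $Z'=\|R'\|_{C^3(B)}$ and $Z=\|R\|_{C^3(B)}+Z'$. Then
$$\|Z'\|_{L^q}=\mathcal O(\tau),\qquad\|Z\|_{L^q}=\mathcal O(\sqrt\tau),\tag{12}$$
where we have used $|\xi_i|=\mathcal O(\tau/N)$ in the first bound and Fubini's theorem in the second.

**Bounding the step.** Comparing the objective at $\hat\delta$ and at 0, and using Assumption 1(b), gives
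$$c\|\hat\delta\|^2\le\bar D(\hat\delta)\le(R+R')(\hat\delta)\le CZ\|\hat\delta\|.$$
Hence $\|\hat\delta\|=\mathcal O(Z)$, which proves the fourth-moment bound.

**Expanding the maximizer.** Let $U=uu^\top+\nabla^2\log\pi_\theta$, so that $\nabla w(0)=u$ and $\nabla^2w(0)=U$. Then $\nabla\bar D(0)=0$ and $\nabla^2\bar D(0)=F$, and the third derivative $D=\nabla^3\bar D(0)$ satisfies
$$D[v,v]=\mathbb E_\theta\big[(\alpha-2)(u^\top v)^2u+(v^\top Uv)u+2(u^\top v)Uv\big].$$
Put $\delta_1=F^{-1}\nabla R(0)=\epsilon F^{-1}\sum_ic_iu_i$. There is a constant $z_0>0$ such that $\hat\delta$ is interior to $B$ when $Z\le z_0$. On that event, the first-order condition reads
$$F\hat\delta+\tfrac12D[\hat\delta,\hat\delta]=\nabla R(0)+\nabla R'(0)+\nabla^2R(0)\hat\delta+\mathcal O(Z^3+ZZ').$$
This gives $\hat\delta=\delta_1+\mathcal O(Z^2+Z')$. Substituting back,
$$F\hat\delta=\nabla R(0)+\nabla R'(0)+\nabla^2R(0)\delta_1-\tfrac12D[\delta_1,\delta_1]+\mathcal O(Z^3+ZZ').\tag{13}$$
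Both conclusions also hold when $Z>z_0$, because every explicit term in them is $\mathcal O(Z+Z^2)$ and is then absorbed by the remainder.

**Taking expectations.** Independence and equation 11 give $\mathbb E[\delta_1\delta_1^\top]=\tau F^{-1}$. With equation 12, this proves the second-moment claim. Next, $\nabla^2R(0)=\sum_i[\epsilon c_iU_i-|c_i|(u_iu_i^\top-F)]$, and only diagonal terms survive in products of centred sums. Therefore
$$\begin{aligned}
\mathbb E[\nabla R(0)+\nabla R'(0)]&=\tau\beta\nabla J,\\
\mathbb E[\nabla^2R(0)\delta_1]&=\tau\,\mathbb E_\theta[UF^{-1}u]-\frac{\tau\kappa}{\epsilon}T,\\
\mathbb E\,D[\delta_1,\delta_1]&=\tau\big((\alpha-2)T+(T+\Gamma)+2\,\mathbb E_\theta[UF^{-1}u]\big).
\end{aligned}$$
In equation 13, the two terms containing $\mathbb E_\theta[UF^{-1}u]$ cancel, and the remainder has expectation $\mathcal O(\tau^{3/2})$ by equation 12. What remains is $\tau b$. □

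*Proof of Remark 1.* Let $\hat\alpha$ be the value in equation 6, and let $\alpha=1-2\kappa/\epsilon$, which is deterministic and has $\tilde\alpha=1$. Replacing $c_i$ by $c_i+\xi_i$ changes $\sum c_i|c_i|$ and $\sum c_i^2$ by $\mathcal O(\tau/N)$. Since $\sum c_i^2=\tau/\epsilon^2$ and the ratio of the two sums always lies in $[-1,1]$, we get $|\hat\alpha-\alpha|=\mathcal O(1/N)=\mathcal O(\tau)$.

Using $\hat\alpha$ in place of α adds $\sum_i|c_i+\xi_i|\,(f_\alpha(w_i)-f_{\hat\alpha}(w_i))$ to $R'$. This term and its gradient vanish at 0. By Assumption 1(a), its $C^3$ norm is $\mathcal O(\tau)$ in $L^q$. The proof above therefore applies unchanged. □

## B PROOF OF THEOREM 4.1

**Imported result.** We use the following case of Ethier & Kurtz (1986, Chapter 7, Theorem 4.1). Consider a uniformly elliptic diffusion with bounded Lipschitz drift and covariance, and piecewise constant processes $X^N$ with the same starting point. Suppose that on each bounded time interval:

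1. The expected sum of the fourth powers of the jumps tends to zero.
2. The cumulative conditional means and covariances of the jumps differ from the time integrals of the drift and covariance along $X^N$ by $o(1)$, uniformly in probability.

Then $X^N$ converges in law to the diffusion.

**Localizing the chain.** Choose a smooth $\omega:\mathbb R^p\to[0,1]$ that equals 1 on $\bar O$ and has compact support in Θ. Define a modified chain that takes the step in equation 1 with probability $\omega(\theta_k)$, and an independent $\mathcal N(0,\tau_kI_p)$ step otherwise. It agrees with the original chain up to and including the step that leaves $O$. The drift $\omega F^{-1}b$ and covariance $\omega F^{-1}+(1-\omega)I_p$ are bounded and Lipschitz, and the covariance is uniformly elliptic.

**Checking the conditions.** By Proposition 3.1, the sum in condition 1 is $\mathcal O(\sum_k\tau_k^2)$. The differences in condition 2 are
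$$\mathcal O\Big(\max_k\tau_k+\sum_k\tau_k\big(\sqrt{\tau_k}+|\beta_k-\beta|+|\tilde\alpha_k-\tilde\alpha|\big)\Big),$$
where $k$ ranges over $t_k\le t$. Both tend to zero by equation 8, so the modified chain converges.

A nondegenerate diffusion leaves $\bar O$ immediately after reaching its smooth boundary. The exit time and the stopped path are therefore almost surely continuous functionals of the limit, and the continuous mapping theorem completes the proof. □

For i.i.d. errors with a finite eighth moment, the batch means of $|e|$, $e^2$ and $e|e|$ deviate from their expectations by a fixed amount with probability $\mathcal O(N^{-2})$. At most $tN/\epsilon^2+1$ updates have $t_k\le t$, so equation 8 holds in probability by a union bound. Passing to almost surely convergent subsequences then gives the theorem without conditioning on the errors.

## C COLLAPSE THRESHOLD: PROOFS

### C.1 Setting and uniform bounds

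We write $\mathbb E_s$ for the expectation over $a\sim\pi_\theta(\cdot|s)$, and $F_s=\mathbb E_s[uu^\top]$. Then $u=\phi-\mathbb E_s\phi$ is bounded. The Hessian $\nabla^2\log\pi_\theta=-F_s$ does not depend on the action, so $\Gamma=0$. Also $d_\theta(s)\ge(1-\gamma)\rho(s)>0$, and $F\succ0$ by the spanning assumption.

Parts (a) and (c) of Assumption 1 hold because all the functions involved are smooth and the sample space is finite. For (b), the ratio stays in a compact subset of $(0,\infty)$ when $\theta\in K$ and $\delta\in B$, so $f_\alpha(w)\ge c(\log w)^2$. Since $\log w$ differs from $\delta^\top\phi$ by a function of $s$, we have $\mathbb E_\theta(\log w)^2\ge\delta^\top F\delta$.

From here on, constants are uniform over all $\theta\in\mathbb R^p$. We use the theorem of Stewart (1989) and Todd (1990): for a fixed matrix $V$ of full column rank, $\|(V^\top\Omega V)^{-1}V^\top\Omega\|$ is bounded over all positive diagonal matrices Ω.

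**Lemma C.1** (Smooth functions of the policy). *The vector $b$ is bounded. If $g$ is $J$ or $\theta\mapsto d_\theta(s)$, then $\nabla g$, $F^{-1}\nabla g$ and $\mathcal Lg$ are bounded.*

*Proof.* Let $v_{saa'}=\phi(s,a)-\phi(s,a')$ and $\Omega_{saa'}=d_\theta(s)\pi_\theta(a|s)\pi_\theta(a'|s)$. Then
$$F=\sum_s\sum_{a<a'}\Omega_{saa'}v_{saa'}v_{saa'}^\top,\qquad d_\theta(s)\nabla\pi_\theta(a|s)=\sum_{a'}\Omega_{saa'}v_{saa'}.$$
The Stewart–Todd theorem bounds each $\Omega_{saa'}F^{-1}v_{saa'}$, and hence $F^{-1}\nabla\pi_\theta(a|s)$.

Each $g$ is a smooth function of the table $(\pi(a|s))$ on a neighbourhood of the closed product of simplices, since $I-\gamma P_\pi$ is invertible there for the state transition matrix $P_\pi$. The chain rule therefore bounds $\nabla g$ and $F^{-1}\nabla g$. Since $\ell\ge0$ and $\mathbb E_\theta\ell=p$, the vector $T$ is bounded, and so is $b$.

Finally,
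$$\mathcal L\pi_\theta(a|s)=\tfrac12\pi_\theta(a|s)\big(\ell(s,a)-\mathbb E_s\ell\big)+b^\top F^{-1}\nabla\pi_\theta(a|s)$$
is bounded, because $\pi_\theta(a|s)\ell(s,a)\le\mathbb E_s\ell\le p/d_\theta(s)$. The products $\nabla\pi_\theta(a|s)^\top F^{-1}\nabla\pi_\theta(a'|s')$ are also bounded, so the second-order chain rule bounds $\mathcal Lg$. □

### C.2 The distance to a facet

Let $P=\sum_s\operatorname{conv}\{\phi(s,a):a\in\mathcal A\}$, a full-dimensional polytope. For the inner unit normal $n$ of a facet of $P$, define
$$y(s,a)=n^\top\phi(s,a)-\min_{a'}n^\top\phi(s,a'),\qquad y_s=\mathbb E_sy,\qquad x=x_n=\mathbb E_\theta y>0.$$
Let Δ be the smallest positive value of $y$, and set
$$Y=\frac{\mathbb E_\theta y^2}{x}\ge\Delta,\qquad \Lambda=\mathbb E_\theta[y\ell]\ge0.$$

The functions $x_n$ detect escape to infinity. The sum $\sum_sy_s\ge x_n$ is the distance from the point $\sum_s\mathbb E_s\phi\in P$ to the hyperplane of the facet. The smallest of these distances is at most the distance to any supporting hyperplane, including the one with outer normal θ. Since $\max_{a'}\theta^\top\phi(s,a')-\theta^\top\phi(s,a)\le-\log\pi_\theta(a|s)$, this gives
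$$\min_nx_n(\theta)\le\frac{|\mathcal S|\log|\mathcal A|}{\|\theta\|}.\tag{14}$$

**Lemma C.2** (Drift and variance). *For every facet and every θ,*
$$\mathcal Lx=\frac{2-\tilde\alpha}{2}\Lambda+\mathcal O(x),\qquad \nabla x^\top F^{-1}\nabla x=xY+\mathcal O(x^2),\qquad \Lambda\ge Y-Cx.\tag{15}$$

*Proof.* We have $y_s=\mathcal O(x)$ and $n^\top u=y-y_s$. Differentiating gives
$$\nabla y_s=\mathbb E_s[yu]=F_sn=\mathcal O(x),\qquad \nabla^2y_s=\mathbb E_s[(n^\top u)uu^\top].$$
In particular, $Fn=\mathcal O(x)$ and
$$n^\top Fn=\mathbb E_\theta y^2-\sum_sd_\theta(s)y_s^2=xY+\mathcal O(x^2).$$

**Bounding the drift.** The product rule applied to $x=\sum_sd_\theta(s)y_s$ gives
$$\mathcal Lx=\sum_sd_\theta(s)\mathcal Ly_s+\sum_s\big[y_s\mathcal Ld_\theta(s)+\nabla y_s^\top F^{-1}\nabla d_\theta(s)\big].$$
The second sum is $\mathcal O(x)$ by Lemma C.1. The first equals
$$\tfrac12n^\top T+n^\top b=\frac{2-\tilde\alpha}{2}n^\top T+\beta\,n^\top\nabla J.$$
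Here $n^\top\nabla J=(Fn)^\top F^{-1}\nabla J=\mathcal O(x)$, and $n^\top T=\Lambda-\mathbb E_\theta[y_s\ell]=\Lambda+\mathcal O(x)$.

**Bounding the variance.** We have $\nabla x=Fn+v$ with $v=\sum_sy_s\nabla d_\theta(s)$. By Lemma C.1, both $v$ and $F^{-1}v$ are $\mathcal O(x)$. Hence
$$\nabla x^\top F^{-1}\nabla x=n^\top Fn+(2Fn+v)^\top F^{-1}v=xY+\mathcal O(x^2).$$

**Comparing the two.** Cauchy–Schwarz gives $\ell\ge(n^\top u)^2/n^\top Fn\ge(y-y_s)^2/\mathbb E_\theta y^2$. Therefore
$$\Lambda\ge\frac{\mathbb E_\theta[y(y-y_s)^2]}{\mathbb E_\theta y^2}\ge\frac{\mathbb E_\theta y^3}{\mathbb E_\theta y^2}-2\max_sy_s\ge Y-Cx,$$
where we have applied $(\mathbb E_\theta y^2)^2\le\mathbb E_\theta y\cdot\mathbb E_\theta y^3$ in the last inequality. □

By the chain rule, equation 15 gives, for fixed $q\in(0,1)$,
$$\mathcal L\log x=\frac{1}{2x}\big[(2-\tilde\alpha)\Lambda-Y+\mathcal O(x)\big],\tag{16}$$
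$$\mathcal Lx^q=\frac q2x^{q-1}\big[(2-\tilde\alpha)\Lambda-(1-q)Y+\mathcal O(x)\big].\tag{17}$$

**Lemma C.3** (Equality near a facet). *Let Π be the orthogonal projection onto $n^\perp$. As $z=-n^\top\theta\to\infty$, uniformly over $\|\Pi\theta\|\le1$, we have $x\to0$, $Y\to\Delta$, $\Lambda\to\Delta$ and $\Pi F^{-1}=\mathcal O(1)$.*

*Proof.* In this region, $\pi_\theta(a|s)$ lies within constant factors of $e^{-zy(s,a)}$. Hence $x\to0$, and $\mathbb E_\theta y^j=(\Delta^{j-1}+o(1))x$ for $j=2,3$. In particular $Y\to\Delta$.

The facet equals $\sum_s\operatorname{conv}\{\phi(s,a):y(s,a)=0\}$ and has dimension $p-1$. The vectors $v_{saa'}$ with $y(s,a)=y(s,a')=0$ therefore span $n^\perp$. Their weights in $F$ are bounded below, so $\Pi F\Pi\succeq c\Pi$.

In the decomposition $\mathbb Rn\oplus n^\perp$, the corner entry of $F$ is $n^\top Fn=(\Delta+o(1))x$, and the off-diagonal block is $\mathcal O(x)$. The Schur complement of the block on $n^\perp$ is thus $n^\top Fn+\mathcal O(x^2)$. Block inversion gives
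$$F^{-1}=\frac{nn^\top}{n^\top Fn}+\mathcal O(1).$$
It follows that $\Pi F^{-1}=\mathcal O(1)$ and $\Lambda=\mathbb E_\theta[y(y-y_s)^2]/n^\top Fn+\mathcal O(x)\to\Delta$. □

### C.3 Proof of Theorem 4.2

We use the Lyapunov-function method (see Pinsky, 1995). Itô's formula is always applied up to the exit time $\zeta_j$ from the ball of radius $j$, after which we let $j\to\infty$. We also use the standard fact that a nondegenerate diffusion with smooth coefficients, killed on leaving a ball, has a transition density that is continuous and positive at positive times inside the ball.

**No collapse for $\tilde\alpha\le1$.** In this case $(2-\tilde\alpha)\Lambda\ge\Lambda\ge Y-Cx$. By equation 16, the nonnegative function $V=\sum_n\log(\max y/x_n)$ satisfies $\mathcal LV\le C$. Hence $\mathbb EV(X_{t\wedge\zeta_j})\le V(\theta_0)+Ct$. By equation 14, $V\to\infty$ as $\|\theta\|\to\infty$. Therefore $\Pr(\zeta_j\le t)\to0$, and $\zeta=\infty$ almost surely.

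**Bounding the time spent far away.** For every $\tilde\alpha$ we construct a bounded function $G$ with $\mathcal LG\to-\infty$ as $\|\theta\|\to\infty$.

- If $\tilde\alpha\ge2$, take $q=1/2$ and $G=\sum_nx_n^q$. The bracket in equation 17 is at most $-\Delta/2+Cx$.
- If $\tilde\alpha<2$, take $\max(0,\tilde\alpha-1)<q<1$ and $G=-\sum_nx_n^q$. By equation 15, the bracket is at least $(q+1-\tilde\alpha)\Delta-Cx$.

In both cases $\mathcal LG\le C-c\sum_nx_n^{q-1}$. By equation 14, $\mathcal LG\le-1$ outside some closed ball $K$. If $\sigma_K$ is the hitting time of $K$, Itô's formula gives $\mathbb E[\sigma_K\wedge\zeta]\le2\sup|G|$. With $t_*=4\sup|G|$, Markov's inequality yields
$$\Pr(\sigma_K\wedge\zeta\le t_*)\ge\tfrac12\quad\text{from every starting point.}\tag{18}$$

**Proof of (a).** Since $\zeta=\infty$, the process reaches $K$ by time $t_*$ with probability at least $1/2$. The density of the process killed outside a larger ball is bounded below on $[1,t_*+1]\times K\times K$. By the strong Markov property, the law of $X_{t_*+1}$ dominates a fixed positive multiple of Lebesgue measure on $K$, for every starting point. This is Doeblin's condition, which gives a unique stationary law and uniform exponential convergence in total variation.

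**Proof of (b).** Fix a facet and $0<q<\min(1,\tilde\alpha-1)$. In the limit of Lemma C.3, equation 17 becomes
$$\mathcal Lx^q=\frac q2x^{q-1}\big[(q+1-\tilde\alpha)\Delta+o(1)\big]\to-\infty.$$
In the same region, $\mathcal L\|\Pi\theta\|^2=\operatorname{tr}(\Pi F^{-1})+2b^\top F^{-1}\Pi\theta$ is bounded. For large $z_*$, the function $h=x^q+\|\Pi\theta\|^2$ therefore satisfies $\mathcal Lh\le-1$ on the half-cylinder
$$\mathcal C=\{\theta:\|\Pi\theta\|<1,\ -n^\top\theta>z_*\}.$$

On the side of $\mathcal C$ we have $h\ge1$, and $h$ is positive on its compact base. Hence $h\ge h_0>0$ on $\partial\mathcal C$. Since $h\to0$ along the axis, there is a ball $K'\subset\mathcal C$ on which $h\le h_0/2$.

Start in $K'$ and let σ be the hitting time of $\partial\mathcal C$. Itô's formula and $h\ge0$ give
$$\mathbb E[\sigma\wedge\zeta]+h_0\Pr(\sigma<\zeta)\le h_0/2.$$
By Markov's inequality, $\Pr(\sigma\wedge\zeta>h_0)+\Pr(\sigma<\zeta)\le1/2$. Thus, with probability at least $1/2$, the process stays in $\mathcal C$ and has $\zeta\le h_0$.

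By positivity of the killed density, the process started anywhere in $K$ lies in $K'$ at time 1 with probability at least some $c'>0$. Combining this with equation 18 gives $\Pr(\zeta\le t_*+1+h_0)\ge c'/4$ from every starting point. Iterating with the Markov property proves (b).

For tabular policies, $P$ is a product of simplices, and each pair $(s,a)$ has a facet for which $y$ is positive only at that pair. Inside the corresponding cylinder, all other probabilities are bounded below. This proves the claim made after the theorem that any action can be lost first.

**Proof of (c).** Write $d_\theta=d$ and $\psi(\theta)=\sum_sd(s)\log\sum_ae^{\theta^\top\phi(s,a)}$. Then $F=\nabla^2\psi$ and $\partial_jF=\mathbb E_\theta[u_juu^\top]$, so $T=\nabla\log\det F$. The cofactor matrix $(\det F)F^{-1}$ of a Hessian has divergence-free rows. With ϖ as in equation 9, it follows that
$$\frac{1}{2\varpi}\operatorname{div}(\varpi F^{-1}\nabla g)=\tfrac12\operatorname{tr}(F^{-1}\nabla^2g)+\tfrac12\Big(\nabla\log\frac{\varpi}{\det F}\Big)^\top F^{-1}\nabla g=\mathcal Lg.$$
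The process killed outside any ball is therefore symmetric with respect to ϖ, and so is $X$ by monotone convergence. For $\tilde\alpha\le1$ we have $\zeta=\infty$, so ϖ is invariant.

It is also integrable. The factor $e^{2\beta J}(\det F)^{1-\tilde\alpha}$ is bounded, and $\int\det F\,d\theta$ is the volume of the image of $\nabla\psi$, which is injective and bounded.

The mean entropy $H=\psi-\theta^\top\nabla\psi$ lies in $[0,\log|\mathcal A|]$ and has gradient $-F\theta$. For $\beta=0$,
$$\mathcal LH=-\frac p2-\frac{2-\tilde\alpha}{2}\,\theta^\top T.$$
At $\tilde\alpha=2$, Itô's formula gives $\frac p2\mathbb E\zeta\le H(\theta_0)\le\log|\mathcal A|$.

**Proof of (d).** The sets $K_\eta=\{\theta:\min_{s,a}\pi_\theta(a|s)\ge\eta\}$ are compact, and every ball is contained in one of them.

If $\tilde\alpha\le1$, choose a ball $O$ that $X$ leaves by time $t$ with arbitrarily small probability, and then η so small that $O\subset K_\eta$. If $\tilde\alpha>1$, choose a ball $O$ containing $K_\eta$ and $\theta_0$. By (b), $X$ leaves $O$ strictly before time $t$ with probability at least $1-Ce^{-ct}$. In both cases, the claim follows from the convergence of exit times in Theorem 4.1. □

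## D PROOF OF THEOREM 4.3

Let $z_j=e^{-\chi_j}(a_j-\mu_{\vartheta,j}(s))$. The vector $z$ is standard normal and independent of $s$.

**Verifying Assumption 1.** Let $\varrho\le1$ be the radius of $B$. Uniformly on $\bar\Theta\times B$, we have $|\log w|\le C\varrho(1+\|z\|^2)$, and the derivatives of $\log w$ up to order four are $\mathcal O(1+\|z\|^2)$. Hence $M$ is at most a polynomial in $\|z\|$ times $e^{C'\varrho\|z\|^2}$, and (a) holds for small ϱ.

Taylor's theorem gives $\bar D(\delta)=\frac12\delta^\top F\delta+\mathcal O(\|\delta\|^3)$, so (b) holds after shrinking ϱ further. The state transition matrix and mean rewards under $\pi_\theta$ are Gaussian integrals of bounded functions, and hence smooth in θ. This gives (c) and the policy gradient formula.

**Computing the variance.** The scores are
$$u_\vartheta=\sum_je^{-\chi_j}z_j\nabla_\vartheta\mu_{\vartheta,j}(s),\qquad u_{\chi_j}=z_j^2-1,$$
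so $F=\operatorname{diag}(F_\vartheta,2I_m)$. The entropy is $H=\sum_j\chi_j$ plus a constant. Therefore
$$\nabla^2H=0,\qquad \nabla H^\top F^{-1}\nabla H=\frac m2,\qquad u^\top F^{-1}\nabla H=Q:=\frac{\|z\|^2-m}{2}.$$

**Computing the drift.** Gaussian integration by parts shows that $\mathbb E[gQ]=0$ when $g$ is affine in $z$, and $\mathbb E[gQ]=\mathbb Eg$ when $g$ is a quadratic form in $z$. The trace $\operatorname{tr}(F^{-1}\nabla^2\log\pi_\theta)$ equals $-\|z\|^2$ plus an affine function of $z$. Hence $\Gamma^\top F^{-1}\nabla H=-m$.

Next,
$$\ell=u_\vartheta^\top F_\vartheta^{-1}u_\vartheta+\tfrac12\sum_j(z_j^2-1)^2.$$
Given $s$, the first term is a quadratic form in $z$, and its overall mean is $p-m$. Since $\mathbb E(z_j^2-1)^3=8$, the second term contributes $2m$ to $\mathbb E_\theta[\ell Q]$. Hence $T^\top F^{-1}\nabla H=p+m$.

Substituting into equations 5 and 7 with $\beta=0$ gives $\mathcal LH=\frac m2-\frac{\tilde\alpha-1}{2}(p+m)$. The martingale part of $H_t$ has quadratic variation $mt/2$, so Lévy's characterization gives equation 10. □
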